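# The Area Under the Curve in Adversarial Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommenders that never repeat an item are analyzed by their regret at a worst-case stopping time, yet compared in experiments by the area under their recommendation curve. We ask how small the area between the learner's curve and that of an omniscient oracle can be when users arrive in adversarial order. Suppose the $M\times N$ preference matrix is within $\Delta$ flipped entries of one with $C$ user types and $D$ item types. We show that the minimax area, normalized as an average regret, is $\Theta(M\log C+N\log D+CD+\Delta)$. The factor $\min\{C,D\}$ in the optimal regret is thus replaced by logarithms. Our main result is a polynomial-time algorithm that attains this rate up to polylogarithmic factors without knowing $C$, $D$ or $\Delta$. Its guarantee applies to every binary matrix and extends to growing inventories.

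**Keywords:** Collaborative filtering, area under the curve, no-repetition constraint, biclustering.

## 1 Introduction

A service that recommends books or films should not offer the same title to a customer twice. Over a long enough run, every such service shows every customer the whole catalog. What distinguishes a good one is how early the liked titles come.

Pasteris, Vitale, Herbster, Gentile and Panisson (2023) studied this setting with users arriving in an arbitrary order. Their algorithm ORCA has regret $O(\min\{C,D\}(M+N))$ on biclustered matrices, which is optimal when $\min\{C,D\}\le\sqrt{\min\{M,N\}}$. Their experiments use another measure. Each algorithm runs until the matrix is exhausted and is scored by the area under its curve of uncovered likes.

The two measures need not agree. The regret lower bound stops each user at a carefully chosen moment, whereas the area averages over all moments. We therefore ask: *what is the best achievable area, and can it be achieved efficiently?*

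**Our contributions.** We determine the minimax area up to constant factors, including under adversarial perturbation (Section 3). For $M=N=n$ and $C=D=\sqrt n$ it is $\Theta(n\log n)$, while the minimax regret is $\Theta(n^{3/2})$. Each of the two variants that make up ORCA can incur area $\Omega(n^{3/2})$, so a different algorithm is needed.

The minimax upper bound has a short proof, but its algorithm takes exponential time. Most of our work goes into a polynomial-time algorithm (Section 4), which uses user and item structure together and needs no separation, balance or randomness of the clusters. It also improves the known regret bounds when users like many more items than they consume.

**Discussion and related work.** Karzand and Bresler (2025), building on Bresler and Karzand (2021), determine the regret up to logarithms when all users are served simultaneously, types are uniformly random, and the table of type preferences consists of fair coins. Counterparts of our first three terms appear in their long-horizon rate. Alon et al. (2009) allow arbitrary preferences but serve users in parallel, and Vitale et al. (2018) assume uniformly random arrivals. Comparing users on random samples is common in this literature. Our difficulty is that no user can be relied on to return and act as a reference for others.

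Predicting adversarially chosen matrix entries goes back to Goldman et al. (1993). For that problem, halving achieves the description length of the matrix but is inefficient. The efficient bound of Herbster et al. (2016) for biclustered matrices is of order $\min\{C,D\}(M+N)$ up to a logarithm, so using their predictor would not give our rate.

We borrow several tools. The update in Section 3 adapts an idea from apple tasting (Helmbold et al., 2000; Chase and Mehalel, 2024), where a hypothesis gains weight when its predicted likes go untried. Section 4 uses Winnow (Littlestone, 1988), the replacement of trees by paths (Herbster et al., 2008), and random ranks as in treaps (Seidel and Aragon, 1996). Switching algorithms after each mistake is taken from Pasteris et al.; we do it separately for each user.

## 2 Preliminaries, Performance Measure, and Overview of Results

Fix an unknown matrix $L\in\{0,1\}^{M\times N}$, where $M,N\ge2$ are known. User $i$ *likes* item $j$ if $L_{ij}=1$. A matrix is *$(C,D)$-biclustered* if it has at most $C$ distinct rows and at most $D$ distinct columns. An item is *fresh* for a user if it has not yet been recommended to her.

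**The basic problem.** On trial $t$:

1. The environment names a user $i_t$ who still has a fresh item.
2. The learner recommends a fresh item $j_t$.
3. The learner observes $L_{i_tj_t}$. If this is $0$, the trial is a *mistake*.

The choice of $i_t$ and of the stopping time may depend on $L$ and on past recommendations.

Let $u_t$ be the number of fresh items that $i_t$ likes at the start of trial $t$. For $x>0$, let $\mu(x)$ be the number of mistakes with $u_t\ge x$. We define the *area* as
$$
A=\frac1N\sum_{t\text{ a mistake}}u_t=\frac1N\sum_{x=1}^N\mu(x).\tag{1}
$$

To explain the name, suppose user $i$ likes $\xi_i$ items, of which $\eta_i(\omega)$ are among her first $\omega$ recommendations. She then trails the oracle by $R_i(\omega)=\min\{\omega,\xi_i\}-\eta_i(\omega)$. The regret $R^{(t)}$ of Pasteris et al. is the sum of these gaps over users after $t$ trials.

Suppose every user appears $N$ times. If the likes of user $i$ come at positions $p_1<p_2<\cdots$, then $\sum_\omega R_i(\omega)=\sum_b(p_b-b)$. This counts the pairs in which a dislike precedes a like, so
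$$
A=\frac1N\sum_{i=1}^M\sum_{\omega=1}^NR_i(\omega).
$$
Under round-robin arrivals each nonzero gap lasts exactly $M$ trials, and $A$ equals the time-averaged regret $\frac1{MN}\sum_tR^{(t)}$. The experiments of Pasteris et al. draw users uniformly from those still available. Each gap then lasts at most $M$ trials in conditional expectation, so $\mathbb E[A]$ bounds the expected time-averaged regret. Dividing by the total number of likes bounds the expected shortfall of their score from the oracle's.

**General preference matrices.** Take a spanning forest on the users with $C$ trees, weight each edge by the Hamming distance between its two rows, and let $W_U$ be the total weight. Define $W_I$ likewise for a spanning forest on the items with $D$ trees. Set
$$
\Phi=M+N+\min\{CD+W_U+W_I\},
$$
where the minimum is over all pairs of forests. Three examples follow.

- If $L$ is within $\Delta$ entries of a $(C,D)$-biclustered matrix, a path through each cluster gives $\Phi\le M+N+CD+4\Delta$.
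- If the sets of liked items are nested, one path through the users gives $\Phi\le M+3N$.
- If each user likes an interval in a hidden ordering of the items, one path through the items gives $\Phi\le4M+N$.

In the last two examples all rows and columns may be distinct.

Write $\lambda=3\ln(2MN)$. Our efficient algorithm has $\mathbb E[A]=O(\lambda^5\Phi)$ on every matrix.

**Dynamic inventory.** In this variant the items arrive in a fixed order. Only the first $n_t$ are available on trial $t$, where $n_t\le N$ is nondecreasing. Only available items count as fresh, and $A$ is still defined by (1). Our guarantee survives with three more logarithmic factors.

## 3 The Case of Unlimited Computation

### 3.1 The Voting Algorithm

Define a distribution $w_0$ on binary matrices as follows. Draw $C,D\ge2$ with probability $2^{2-C-D}$. Then draw the user types, the item types and a binary $C\times D$ table uniformly. For a matrix $B$, let $u_t(B)$ be the number of fresh items $j$ with $B_{i_tj}=1$.

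> **Algorithm 1 (VOTE).** Start with $w=w_0$. On trial $t$:
>
> 1. Recommend a fresh item $j_t$ maximizing $V_j=\sum_Bw(B)B_{i_tj}$.
> 2. After a mistake, multiply every $w(B)$ by $1-\frac12B_{i_tj_t}+\frac{u_t(B)}{2N}$.

### 3.2 Analysis

A matrix with $D$ distinct columns has at most $2^D$ distinct rows, and vice versa. The upper limits on $C$ and $D$ below therefore lose no generality.

**Theorem 1.** *Let $2\le C\le\min\{M,2^D\}$, $2\le D\le\min\{N,2^C\}$ and $0\le\Delta\le MN$. Let $\mathcal L$ be the set of matrices within $\Delta$ entries of a $(C,D)$-biclustered matrix, and put*
$$
\Gamma=M\log C+N\log D+CD+\Delta.
$$
*VOTE has $A=O(\Gamma)$ for every $L\in\mathcal L$ and every user sequence. Conversely, for every learner and every fixed sequence containing each user $N$ times, some $L\in\mathcal L$ forces $\mathbb E[A]=\Omega(\Gamma)$.*

*Proof sketch.* The total weight never increases, while each mistake raises the weight of the true matrix according to the number of likes it delays. For the lower bound, each hidden random bit forces a mistake with constant probability, typically while many likes remain. The full proof is in Appendix A.1. ∎

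ORCA alternates between two variants, ORCA-UC and ORCA-IC. Neither attains this rate.

**Proposition 2.** *For $2\le K\le\min\{M,N\}/2$, there are a $(K,K)$-biclustered matrix and a user sequence on which each variant has $A\ge(K-1)M/4$.*

*Proof.* Both variants keep a list of representative items. A user who has liked none of them so far receives the next one. If she dislikes them all, she receives random items, and the first that she likes joins the list. The list grows only on likes.

Let each user $a<K$ like only item $a$, and let all other users like exactly the items $K,\dots,N$. Serve the users in order, each $N$ times in a row. The first $K-1$ users create the list $1,\dots,K-1$. Each of the remaining $M-K+1\ge M/2$ users then begins with $K-1$ mistakes, all with $u_t\ge N/2$. ∎

## 4 The Polynomial-Time Case

### 4.1 The Algorithm BALEEN

We first describe BALEEN$(\hat D)$, which takes a guess $\hat D$ of the number of trees in the item forest. It begins by drawing a uniformly random ranking $r:[N]\to[N]$ of the items.

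Each user passes, at her own pace, through *sweeps* with tolerances $k=N/2,N/4,\dots,N/2^{\lceil\log_2N\rceil}$. A sweep aims to reduce her number of fresh likes from at most $2k$ to at most $k$. It first estimates this number. It then uses similar users to find nearly all her likes in a sample $J$ of items. Finally it uses similar items to extend from $J$ to the catalog.

The parameters of a sweep are
$$
p=\min\Big\{1,\frac{96\lambda}k\Big\},\qquad s=\min\Big\{N,\Big\lceil\frac{8\hat D\lambda N}k\Big\rceil\Big\},\qquad J=\{j:r(j)\le s\},
$$
$$
m=\frac{ks}{16\lambda N},\qquad d_\ell=\frac{m}{16\cdot2^\ell},\qquad q_\ell=\min\Big\{1,\frac\lambda{d_\ell}\Big\},\qquad h=\min\{\ell\ge0:d_\ell\le\lambda\}.
$$

Each sweep has its own tree of *cells*, shared by all users. A cell $v$ has a *pool* $P_v\subseteq J$ and is either open or sealed. When a cell of depth $\ell$ is sealed, its pool is frozen. At that moment it draws a *test set* $Q_v$, which contains each item of $P_v$ independently with probability $q_\ell$. The root has depth $0$ and pool $J$, and is sealed at the start. Each sweep also has shared weights $w_{j,j'}$ for $j,j'\in[N]$, initially $1/N$.

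> **Algorithm 2 (one sweep, for user $i$).**
>
> **Stage 1.** Select each fresh item independently with probability $p$, and ask the selected items. Let $Y$ be the number liked. From now on, $\hat u$ denotes $Y/p$ minus the number of liked items recommended to $i$ since she entered the sweep.
>
> **Stage 2.** Start at the root. In a cell $v$:
>
> - While $v$ is open, perform *pruning steps*. Draw $j$ uniformly from $J$. If $j\in P_v$, ask it, and delete it from $P_v$ if it is disliked. Seal $v$ after $4s$ such steps, counted over all users.
> - Once $v$ is sealed, ask all of $Q_v$. If $v$ has depth $h$, go to Stage 3. Otherwise move to the child of $v$ labeled by the answers. If that child is new, create it open, with a copy of $P_v$.
>
> **Stage 3.** Repeat while $\hat u>3k/4$. Let $X$ be the set of liked items recommended to $i$ so far.
>
> - If some fresh $j$ has $\sum_{j'\in X}w_{j,j'}\ge1$, ask it. If it is disliked, halve $w_{j,j'}$ for all $j'\in X$.
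> - Otherwise *explore*: ask a fresh $j$ drawn with probability proportional to $1/r(j)$. If it is liked, double $w_{j,j'}$ for all $j'\in X$.

On each trial, the current user's program runs until it asks a fresh item. That item is recommended, the associated update is completed, and her program is suspended. Items that are not fresh are answered from the record. The last sweep has $p=1$, so the program cannot end while a fresh item remains. Each trial takes time polynomial in $M$ and $N$.

To remove the guess we *alternate* several learners, each with a private simulated history. Every user has a pointer to one learner. That learner is given simulated trials of the user, answered from the record, until it proposes an item that is really fresh. This item is recommended, and after a mistake the user's pointer advances cyclically. BALEEN alternates independent copies of BALEEN$(\hat D)$ for $\hat D=1,2,4,\dots,2^{\lceil\log_2N\rceil}$.

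### 4.2 Analysis

**Theorem 3.** *For every binary matrix, every adaptive user sequence and every $0<x\le N$, BALEEN satisfies*
$$
\mathbb E[\mu(x)]=O\Big(\lambda^4\,\Phi\,\frac Nx\Big),\qquad\text{and hence}\qquad\mathbb E[A]=O(\lambda^5\Phi).
$$

*Proof sketch.* We show that a sweep costs $O(\lambda^3\Phi N/k)$ expected mistakes. Users in the same cell nearly agree on its pool, so it does not matter which of them the environment sends to prune it. Deeper cells may be more numerous, but they are proportionally cheaper to prune.

In Stage 3, the ranks organize the item forest into a hidden hierarchy. If many likes are missing, exploration has a good chance of finding one whose parent is not a missing like. Winnow limits how often this can happen. The full proof is in Appendix A.2. ∎

By Theorem 1, the area bound is optimal up to $O(\lambda^5)$ on perturbed biclustered matrices. Theorem 3 also bounds the original regret.

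**Corollary 4.** *Let $L$ be within $\Delta$ entries of a $(C,D)$-biclustered matrix, and let $0<\rho\le1$. If each user $i$ who appears does so at most $\xi_i-\rho N$ times, then BALEEN has expected regret $O(\lambda^4(M+N+CD+\Delta)/\rho)$.*

*Proof.* Every trial has $u_t\ge\rho N$, so the regret is at most $\mu(\rho N)$. ∎

For constant $\rho$, $M=N=n$, $C=D=\sqrt n$ and $\Delta=O(n)$, this bound is nearly linear in $n$. The bounds of Pasteris et al. are then of order at least $n^{3/2}$.

The factor $N/x$ in Theorem 3 is necessary. Split the items into $K$ equal groups, and let each user like one group chosen at random. Any learner makes at least $(K-1)/2$ expected mistakes before each user's first like. Thus $\mathbb E[\mu(N/K)]\ge M(K-1)/2$, while $\Phi=O(M)$ when $N,K^2\le M$.

**Theorem 5.** *With a dynamic inventory, a polynomial-time learner achieves $\mathbb E[\mu(x)]=O(\lambda^7\Phi N/x)$ for all $x\in[N]$, and $\mathbb E[A]=O(\lambda^8\Phi)$.*

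The proof, in Appendix A.3, runs BALEEN on dyadic blocks of items.

## 5 Conclusions and Limitations

The worst-case regret of recommending without repetition is governed by the number of clusters. The area under the curve is governed by the description length of the matrix, and this rate can nearly be attained in polynomial time under adversarial arrivals.

The logarithmic factors and constants of BALEEN are large, and we have not tested it empirically. Unlike ORCA, it is given $M$ and $N$. We do not know whether a polynomial-time learner can match Theorem 1 up to a constant factor.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Upper bound.** An update changes the total weight by
$$
\frac12\Big(\frac1N\sum_{j\text{ fresh}}V_j-V_{j_t}\Big)\le0,
$$
so no weight ever exceeds $1$.

Let $L^*$ be a $(C,D)$-biclustered matrix within $\Delta$ entries of $L$, and put $y_t=u_t(L^*)/(2N)\in[0,1/2]$. A mistake multiplies $w(L^*)$ by at least
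$$
2^{-L^*_{i_tj_t}}(1+y_t)\ge2^{\,y_t-L^*_{i_tj_t}}.
$$
At most $\Delta$ mistakes have $L^*_{i_tj_t}=1$. Summing over mistakes gives $\sum y_t\le\log_2(1/w_0(L^*))+\Delta$.

If row $i$ has $\delta_i$ flipped entries, then $u_t\le u_t(L^*)+\delta_i$ on each of that user's at most $N$ trials. Hence
$$
A\le2\log_2\frac1{w_0(L^*)}+3\Delta\le2(C+D+M\log_2C+N\log_2D+CD)+3\Delta.
$$

**Lower bound.** Choose $c$ disjoint nonempty groups of users. Partition the items into $d\le N$ groups, each of size at least $N/(2d)$. Fill each of the $cd$ blocks with one independent fair bit, and set any remaining rows to zero.

Fix a user group. The learner eventually touches all its blocks. Consider the trial on which it first touches a $b$-th distinct block. Given the past and $j_t$, the bit of this block and the bits of the $d-b$ untouched blocks are independent and fair. All items of the untouched blocks are fresh for $i_t$. The trial therefore contributes at least $\frac12\cdot\frac{d-b}2\cdot\frac1{2d}$ to $\mathbb E[A]$. Summing over $b$ and over groups gives
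$$
\mathbb E[A]\ge c(d-1)/16.
$$

We use this four times. In the first three cases the user groups cover all users. In every case the matrix lies in $\mathcal L$.

- Taking $(c,d)=(C,D)$ gives $\Omega(CD)$.
- Taking $(c,d)=(\lfloor\log_2D\rfloor,N)$ gives $\Omega(N\log D)$. There are at most $c\le C$ distinct rows and $2^c\le D$ distinct columns.
- Taking $(c,d)=(M,\lfloor\log_2C\rfloor)$ gives $\Omega(M\log C)$ when $C\ge4$. There are at most $2^d\le C$ distinct rows and $d\le D$ distinct columns.
- Taking $\lfloor\Delta/N\rfloor$ singleton groups, $d=N$ and $L^*=0$ gives $\Omega(\Delta)$ when $\Delta\ge N$. The second case covers smaller $\Delta$.

Finally, if $C\le3$, let each user independently like one of two fixed, nearly equal halves of the catalog. Her first trial contributes at least $1/6$ in expectation, which gives $\Omega(M)$.

The largest of these bounds is $\Omega(\Gamma)$, and averaging yields a fixed matrix. ∎

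### A.2 Proof of Theorem 3

Fix forests attaining $\Phi$, with parameters $C,D,W_U,W_I$. We first analyze BALEEN$(\hat D)$ for $D\le\hat D\le2D$.

Replace each item tree by the path that lists its vertices in depth-first order, from left to right. By the triangle inequality, these $D$ paths have total weight at most $2W_I$. Write $H_N=\sum_{b\le N}1/b\le\lambda$. In every sweep we have $m\le s/16$ and $h\le\log_2N$, and $d_\ell>\lambda$ for $\ell<h$.

Every user *belongs* to the root. A user who belongs to a sealed cell $v$ of depth less than $h$ also belongs to the child labeled by her ratings of $Q_v$, whether or not she ever reaches it. In each sweep she belongs to at most one cell of each depth.

**Step 1: failure events.** The run *fails* when one of the following first occurs. In (F3)–(F5), $v$ is a sealed cell of depth $\ell<h$ to which user $i$ belongs, and $v'$ is the child to which she belongs.

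- **(F1)** For some $b\in[N]$, some $\lceil\lambda N/b\rceil$ consecutive items of a path all have rank greater than $b$.
- **(F2)** A user enters a sweep with $u$ fresh likes, and her Stage 1 sample has $|Y/p-u|>k/4$.
- **(F3)** Another user belonging to $v$ agrees with $i$ on $Q_v$ but differs from her on more than $d_\ell$ items of $P_v$.
- **(F4)** More than $8d_\ell$ pruning steps of $v'$ are *conflicts* for $i$. A conflict is a step that draws an item of $P_v$ on which the acting user and $i$ differ.
- **(F5)** When $v'$ is sealed, more than $z/4+\lambda$ of the $z$ items of $P_v$ that $i$ dislikes were never drawn in $v'$.

Before failure, $\hat u$ is within $k/4$ of the user's number of fresh likes. So she leaves a sweep with at most $k$ fresh likes, and has more than $k/2$ whenever she explores. By induction she enters each sweep with at most $2k$.

We bound the probability that each event is the first failure.

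For (F1), a fixed set of $n$ items avoids the ranks $1,\dots,b$ with probability at most $(1-n/N)^b$. This is at most $e^{-\lambda}$ for each $b$ and each starting position.

For (F2), the estimate is exact if $p=1$. Otherwise $Y$ is binomial with variance at most $2pk$, and Bernstein's inequality gives probability at most $2e^{-pk/96}=2e^{-\lambda}$.

For (F3), the test set is drawn after the pool is frozen. The probability for a fixed pair of users and a fixed depth is at most $(1-q_\ell)^{d_\ell}\le e^{-\lambda}$.

For (F4), the acting user belongs to $v'$ and is determined before the draw. In the absence of (F3), each step is a conflict with conditional probability at most $d_\ell/s$. The count is dominated by a binomial variable with mean $4d_\ell$, so Chernoff's bound gives probability at most $e^{-4d_\ell/3}\le e^{-\lambda}$.

For (F5), put $n=\lceil z/4+\lambda\rceil$. The probability that $4s$ uniform draws miss some $n$ of the $z$ items is at most
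$$
\binom zn e^{-4n}\le(4e^{-3})^n\le e^{-\lambda}.
$$

A union bound over sweeps, depths and users bounds the failure probability by $4M^2N^2e^{-\lambda}=1/(2MN)$. There are at most $MN$ trials, so mistakes from the moment of failure onward contribute $O(1)$ in expectation. Below we count only mistakes made before failure, in one fixed sweep. Stage 1 contributes at most $MpN=O(\lambda MN/k)$ in expectation.

**Step 2: similar users.**

**Lemma 6.** *Before failure, a user who completes Stage 2 has at most $m$ fresh likes in $J$. Stage 2 makes $O\big((\lambda CD+\lambda^2(M+W_U))N/k\big)$ expected mistakes.*

*Proof.* Since $q_h=1$, the user is asked every item of her last pool. Each liked item of $J$ outside that pool was deleted in a conflict for her. There are at most $\sum_\ell8d_\ell\le m$ such conflicts, which proves the first claim.

Next we show that a user belonging to a sealed cell of depth $\ell$ dislikes at most
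$$
z_\ell=4^{-\ell}s+36d_\ell
$$
items of its pool. This holds at the root. A disliked item survives in the child only if it is never drawn or its first draw is a conflict. The number of survivors is therefore at most
$$
z_\ell/4+\lambda+8d_\ell\le4^{-\ell-1}s+18d_\ell=z_{\ell+1}.
$$

Put $q=\lambda/d_0$. Then $q_\ell\le2^\ell q$, $\;2^\ell qd_\ell=\lambda$ and $qs=256\lambda^2N/k$. The expected number of mistakes that one user makes on test sets is at most
$$
\sum_{\ell\le h}q_\ell z_\ell\le2qs+36\lambda(h+1)=O(\lambda^2N/k).
$$

Every pruning mistake deletes an item. Take a cell of depth $\ell+1$ and a user $i$ belonging to it. Each item deleted there is either disliked by $i$ or deleted in a conflict for $i$. The cell therefore costs at most $z_\ell+8d_\ell$ mistakes, whether or not it is ever sealed.

It remains to count cells. An edge of the user forest is *cut* at depth $\ell$ if its endpoints belong to the same sealed cell of that depth and differ on its test set. This has probability at most $q_\ell$ times the weight of the edge.

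Remove all edges cut at depths at most $\ell$. If a user belongs to a cell of depth $\ell+1$, so does her whole remaining component. Hence the expected number of such cells is at most $C+2^{\ell+1}qW_U$. The bound on the cost of a cell is deterministic, so the expected pruning cost is at most
$$
\sum_{\ell<h}(C+2^{\ell+1}qW_U)(4^{-\ell}s+44d_\ell)\le3Cs+W_U(4qs+88\lambda h).
$$
Since $s=O(\lambda DN/k)$, the lemma follows. ∎

**Step 3: similar items.**

**Lemma 7.** *Stage 3 makes $O(\lambda^3(N+W_I)N/k)$ expected mistakes.*

*Proof.* For $j\notin J$, let the *parent* $\pi(j)$ be the nearest item to its left on its path that has smaller rank, if there is one. Items of $J$ have no parent.

All items strictly between $\pi(j)$ and $j$ have rank greater than $r(j)$. By induction, the proper descendants of an item $f$ lie in the run of items of rank greater than $\max\{r(f),s\}$ immediately to its right. In the absence of (F1), $f$ and its descendants therefore number at most
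$$
\frac{2\lambda N}{\max\{r(f),s\}}.\tag{2}
$$

Consider an exploration step. Call a fresh liked item *useful* if it has a parent and that parent is not a fresh liked item. The user has more than $k/2$ fresh likes. From each of them, follow parents for as long as they are fresh likes. The walk ends at a fresh like $f$ of one of three kinds.

- *The item $f$ is in $J$.* By Lemma 6 there are at most $m$ such items. By (2) they account for at most $2m\lambda N/s=k/8$ starting points.
- *The item $f$ is outside $J$ and has no parent.* Then $s<N$, and $f$ and its descendants lie in an initial run of a path with all ranks greater than $s$. These runs contain at most $D\lambda N/s\le k/8$ items in total.
- *The item $f$ is useful.*

Useful items thus account for more than $k/4$ starting points. By (2),
$$
\sum_{f\text{ useful}}\frac1{r(f)}\ge\frac k{8\lambda N}.
$$
Each exploration therefore picks a useful item with conditional probability at least $\theta=k/(8\lambda NH_N)$.

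Now fix an item $f$ that has a parent. When an exploration picks $f$ as a useful item, there are two possibilities. Either the user likes $f$ and dislikes $\pi(f)$, or $\pi(f)\in X$ and $w_{f,\pi(f)}$ is doubled.

This weight starts at $1/N$ and stays below $2$, because it is doubled only when it is below $1$. It is halved only by users who like $\pi(f)$ and dislike $f$. Each user receives $f$ at most once. So the number of useful picks of $f$ is at most
$$
\log_2(2N)+\operatorname{dist}(f,\pi(f)),
$$
where $\operatorname{dist}$ is the Hamming distance between columns.

This distance is at most the total weight of the path edges between $\pi(f)$ and $f$. Suppose $f$ is the $b$-th item to the right of a given edge. The edge can lie between $\pi(f)$ and $f$ only if $f$ has the smallest rank among those $b$ items, which has probability $1/b$. Hence
$$
\mathbb E\sum_f\operatorname{dist}(f,\pi(f))\le2H_NW_I.
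$$

If $Z$ is the number of explorations before failure, we obtain
$$
\theta\,\mathbb E[Z]\le N\log_2(2N)+2H_NW_I,
$$
and so $\mathbb E[Z]=O(\lambda^3(N+W_I)N/k)$.

Finally, the weights initially sum to $N$. An exploration adds less than $1$ to this sum, and every other mistake of Stage 3 removes at least $1/2$. Stage 3 therefore makes at most $Z+2(N+Z)$ mistakes. ∎

**Step 4: combining the bounds.** A sweep makes $O(\lambda^3\Phi N/k)$ expected mistakes before failure, all with $u_t\le2k$. Only sweeps with $k\ge x/2$ contribute to $\mu(x)$. Summing the geometric series gives $\mathbb E[\mu(x)]=O(\lambda^3\Phi N/x)$ for BALEEN$(\hat D)$.

Now alternate $g$ learners, and let $\mathcal B$ be one of them. For each user, the items in the private history of $\mathcal B$ are among those really recommended. Since $\mathcal B$ never repeats an item, it proposes a really fresh one within $N$ simulated trials. Its user sequence depends only on $L$, its past outputs and independent randomness, so it is a valid adaptive sequence.

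A user's mistakes with $u_t\ge x$ form an initial segment of her mistakes. One in every $g$ consecutive mistakes is made by $\mathcal B$, in whose private history she has at least as many fresh likes. Hence
$$
\mu(x)\le g\,(\mu_{\mathcal B}(x)+M).
$$
Taking $g=O(\lambda)$ and a correct guess $\hat D$ proves the bound on $\mu(x)$. Substituting it into (1) proves the bound on $A$. ∎

### A.3 Proof of Theorem 5

Number the items in order of arrival, and let $g=\lfloor\log_2N\rfloor+1$. Run an independent copy of BALEEN on each dyadic block $I\subseteq[N]$. A singleton block simply proposes its item.

Restricting the depth-first item paths to $I$ shows that the submatrix on $I$ has complexity at most $2\Phi$. By Theorem 3, its copy satisfies $\mathbb E[\mu_I(y)]=O(\lambda^4\Phi|I|/y)$ for all $y>0$. For singleton blocks this bound is immediate.

The binary expansion of $n_t$ partitions the inventory into dyadic blocks of distinct sizes. Give each user a cyclic pointer over the $g$ sizes. On a trial, advance it past any size whose block is absent or has no fresh item. Obtain a recommendation from the selected block by simulation, as before, and advance the pointer after a mistake.

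Fix $x\in[N]$, and let $b$ be the largest power of two not exceeding $\max\{1,x/2\}$. Blocks of the partition smaller than $b$ contain at most $x/2$ items in total. Divide time into $O(N/x)$ epochs on which $\lfloor n_t/b\rfloor$ is constant. Within an epoch, the blocks of size at least $b$ do not change.

Consider a user's last mistake with $u_t\ge x$ in an epoch. At that time one of these large blocks contains at least $x/(2g)$ of her fresh likes. The same is then true at all earlier times in the epoch, so until then her pointer never skips that block. Its copy makes at least one of every $g$ consecutive mistakes of hers in this period. Summing over users and epochs gives
$$
\mu(x)\le g\sum_I\mu_I\Big(\frac x{2g}\Big)+O\Big(\frac{gMN}x\Big).
$$
Since $\sum_I|I|\le gN$, the expectation is $O(g^3\lambda^4\Phi N/x)=O(\lambda^7\Phi N/x)$. Equation (1) gives the bound on $A$. ∎
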